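\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G_{[n]}}

\title{Rigidity of multi-output Shapley attribution: a proof from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua showed that an attribution rule for vector-valued games which satisfies the four Shapley axioms applies one and the same scalar rule to each output. We give a simpler proof. The axioms yield a linear identity that holds for every game, and the theorem follows from this identity by taking a maximum. The game is never expanded in a basis, there is no induction, and Shapley's scalar theorem is not used. The same identity gives the uniqueness and the stability of the rule.
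\end{abstract}

\maketitle

\section{Introduction and motivations}

The SHAP method \cite{LL} explains a prediction by regarding the input features as players in a cooperative game and dividing the payoff according to the Shapley value. For a predictor $f:\R^n\to\R^m$ the payoffs are vectors, and one may ask whether a fair explanation of one output can draw on the others. Biccari et al.\ \cite[Theorems 2.8 and 2.9]{B} proved that it cannot.

\medskip
\noindent\textbf{Main result (informal).}
\emph{Exactly one attribution rule for games with values in $\R^m$ satisfies the efficiency, symmetry, dummy and additivity axioms. It treats the outputs separately, and all in the same way.}
\medskip

The purpose of this note is a simpler proof of that result. It rests on one observation. Take a game, subtract from it the game in which player $i$ is ignored, and subtract also the game in which player $j$ is ignored. In what remains, $i$ and $j$ are symmetric. The symmetry axiom therefore says something about every game, and there is no need to break a game into special ones first.

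\subsection{Mathematical origins of the rigidity theorem}

The scalar prototype is Shapley's theorem \cite{Sh} that the four axioms determine a unique rule. For $m\ge2$, rigidity contains this uniqueness statement: given two scalar rules satisfying the axioms, use one on the first output and the other on the remaining outputs, and rigidity forces them to agree. A proof of rigidity that quotes Shapley's theorem thus leaves the main work to the reference. When comparing proofs below, we count that work as well.

\subsection{The proof in context: comparison with related arguments}

The standard route is through \textbf{unanimity games} $u_T(S)=\mathbf 1_{T\subseteq S}$. Following \cite{Sh}, one shows that these games span the space of games, by M\"obius inversion or by triangularity, evaluates the rule on each of them, and sums. No\'e et al.\ \cite[Appendix A.2]{NPBF} use vector-valued unanimity games in this way for predictions in the probability simplex. The proof in \cite[Appendix A]{B} splits a game into its coordinates, uses the spanning property to exclude transfers between coordinates, and then quotes Shapley's theorem to identify the resulting scalar rules with each other.

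There are also \textbf{inductive proofs} of scalar uniqueness. Dubey \cite{D} expands a game into games supported on a single coalition and argues by downward induction on the size of that coalition; Weber \cite{W} works in the same basis. Young \cite{Y}, under different axioms, inducts on the length of the unanimity expansion. Neyman \cite{N} showed that the axioms need only be imposed on the additive group generated by the subgames of the given game. Our uniqueness argument also stays inside that group.

Closest to our proof are the \textbf{recursive characterizations} of the Shapley value. The equality of the outer terms in \eqref{eq:balance} below is Myerson's balanced contributions property \cite{M} (see also \cite{HM}), in the version studied by B\'eal et al.\ \cite{BFRS}, where a player is nullified instead of deleted. Its sum \eqref{eq:identity} is a form of the known recursion for the Shapley value \cite{MO,Sp}. Neither identity is new. As far as we know, however, they have been either postulated or obtained as properties of the Shapley value once that value was identified. Here they come first, directly from the four axioms. We have not found this derivation in the literature, although it is elementary enough to have been noticed before. The maximum argument that follows it is the usual one for diagonally dominant linear systems.

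\subsection{Paper's contributions}

The statements we prove are essentially those of \cite{B}; the contribution lies in the proofs.
\begin{itemize}
\item[(C1)] We prove rigidity for all $n$ and $m$ (Theorem \ref{thm:rigidity}) without quoting any earlier result. Even in its shortest form, the classical argument needs a family of special games and a proof that they generate all games. Ours needs neither, and it uses no induction and no formula for the Shapley value.
\item[(C2)] We obtain uniqueness (Theorem \ref{thm:unique}) and stability (Proposition \ref{prop:stable}) from the same identity, by the same maximum argument.
\end{itemize}

\subsection{Paper's organization}

Section \ref{sec:main} states the axioms and gives the complete proof of rigidity, followed by uniqueness and stability. Section \ref{sec:end} lists two open problems. Appendix \ref{app} contains the proof of Theorem \ref{thm:unique}, on which the rigidity theorem does not depend.

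\section{Shapley operators for multi-output models}\label{sec:main}

\subsection{Vector-valued games and the Shapley axioms}

Fix integers $n,m\ge1$ and write $[n]=\{1,\dots,n\}$. A \textbf{game} is a map $v$ from the subsets of $[n]$ to $\R^m$ with $v(\varnothing)=0$. Games form a vector space $\G^m$, and we abbreviate $\G^1$ to $\G$. The coordinate projections of $\R^m$ are $\pi_1,\dots,\pi_m$. The game that SHAP attaches to a predictor $f$, an instance $x$ and a random input $X$ is $S\mapsto\mathbb E[f(X)\mid X_S=x_S]-\mathbb E[f(X)]$.

Player $i$ is a \textbf{dummy} in $v$ if $v(S\cup\{i\})=v(S)$ for all $S\subseteq[n]\setminus\{i\}$. Players $i$ and $j$ are \textbf{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq[n]\setminus\{i,j\}$.

\begin{definition}[Shapley operator]\label{def:axioms}
A map $\Phi=(\Phi_1,\dots,\Phi_n):\G^m\to(\R^m)^n$ is a \textbf{Shapley operator} if the following hold for all games $v,w$.
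\begin{itemize}
\item[(i)] \textbf{Efficiency.} $\sum_{i\in[n]}\Phi_i(v)=v([n])$.
\item[(ii)] \textbf{Symmetry.} $\Phi_i(v)=\Phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\item[(iii)] \textbf{Dummy.} $\Phi_i(v)=0$ whenever $i$ is a dummy in $v$.
\item[(iv)] \textbf{Additivity.} $\Phi(v+w)=\Phi(v)+\Phi(w)$.
\end{itemize}
\end{definition}

In \cite{B}, the fourth axiom is linearity over $\R$. We need only the weaker form (iv), which is Shapley's original one, so every operator considered in \cite{B} is covered.

\subsection{The rigidity theorem}

For a game $v$ and a set $R\subseteq[n]$, the game that ignores the players of $R$ is
\[
v_{-R}(S)\coloneqq v(S\setminus R).
\]
We write $v_{-j}$ for $v_{-\{j\}}$. Player $j$ is a dummy in $v_{-j}$, and $(v_{-R})_{-j}=v_{-(R\cup\{j\})}$.

\begin{theorem}[{Rigidity, \cite[Theorem 2.8]{B}}]\label{thm:rigidity}
For every Shapley operator $\Phi$ on $\G^m$ there is a map $\phi:\G\to\R^n$ such that
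\[
\Phi_i(v)=\big(\phi_i(\pi_1\circ v),\dots,\phi_i(\pi_m\circ v)\big)
\qquad\text{for all } v\in\G^m,\ i\in[n].
\]
\end{theorem}

\begin{proof}
Fix a player $i$.

\smallskip
\noindent\textit{Step 1: the identity.}
Let $v$ be any game and let $j\ne i$. Players $i$ and $j$ are symmetric in $h\coloneqq v-v_{-i}-v_{-j}$, since $h(S\cup\{i\})=-v(S)=h(S\cup\{j\})$ whenever $S$ contains neither of them. Axioms (ii)--(iv) give
\begin{equation}\label{eq:balance}
\Phi_i(v-v_{-j})=\Phi_i(h)=\Phi_j(h)=\Phi_j(v-v_{-i}).
\end{equation}
The outer terms agree also for $j=i$. Sum them over $j\in[n]$, using $\Phi_i(v_{-i})=0$ on the left and efficiency for the game $v-v_{-i}$ on the right:
\begin{equation}\label{eq:identity}
n\,\Phi_i(v)-\sum_{j\ne i}\Phi_i(v_{-j})=v([n])-v([n]\setminus\{i\}).
\end{equation}

\smallskip
\noindent\textit{Step 2: the maximum.}
Let $v,w$ be games with $\pi_k\circ v=\pi_\ell\circ w$ for some $k,\ell\in[m]$, and put
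\[
d(R)\coloneqq\pi_k\Phi_i(v_{-R})-\pi_\ell\Phi_i(w_{-R}),\qquad R\subseteq[n].
\]
Take coordinate $k$ of \eqref{eq:identity} for $v_{-R}$ and subtract coordinate $\ell$ of \eqref{eq:identity} for $w_{-R}$. The right-hand sides cancel, leaving
\[
n\,d(R)=\sum_{j\ne i}d(R\cup\{j\}).
\]
Hence $n\max|d|\le(n-1)\max|d|$, and so $d=0$. At $R=\varnothing$ this reads $\pi_k\Phi_i(v)=\pi_\ell\Phi_i(w)$. Thus the number $\pi_k\Phi_i(v)$ depends only on the scalar game $g=\pi_k\circ v$, and not on $k$ or on the other coordinates of $v$. Call this number $\phi_i(g)$.
\end{proof}

\subsection{Uniqueness and stability}

Step 2 compared two coordinates of one operator. Comparing two operators instead gives uniqueness, and identifies $\phi$ as the classical Shapley value. For an ordering $\sigma$ of $[n]$, let $P_i(\sigma)$ be the set of players that come before $i$.

\begin{theorem}[{\cite[Theorem 2.9]{B}; \cite{Sh} for $m=1$}]\label{thm:unique}
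There is exactly one Shapley operator on $\G^m$, namely
\begin{equation}\label{eq:formula}
\begin{aligned}
\Phi_i(v)&=\frac1{n!}\sum_{\sigma}\Big[v\big(P_i(\sigma)\cup\{i\}\big)-v\big(P_i(\sigma)\big)\Big]\\
&=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\Big[v(S\cup\{i\})-v(S)\Big].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The difference of two Shapley operators satisfies \eqref{eq:identity} with right-hand side zero, so it vanishes as in Step 2. Existence is the classical check that \eqref{eq:formula} obeys the axioms. Appendix \ref{app} gives the full proof.
\end{proof}

The Lipschitz estimate of \cite[Proposition 2.11]{B} is obtained there from the explicit formula. It also follows directly from \eqref{eq:identity}.

\begin{proposition}\label{prop:stable}
Let $\Phi$ be a Shapley operator on $\G^m$ and let $\|\cdot\|$ be a norm on $\R^m$. For all games $u,v$ and all $i\in[n]$, with $w=u-v$,
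\[
\|\Phi_i(u)-\Phi_i(v)\|\le\max_{S\subseteq[n]\setminus\{i\}}\|w(S\cup\{i\})-w(S)\|.
\]
\end{proposition}

\begin{proof}
Call the right-hand side $\Delta$, and let $M=\max_R\|\Phi_i(w_{-R})\|$. For the game $w_{-R}$, the right-hand side of \eqref{eq:identity} is $w(T)-w(T\setminus\{i\})$ with $T=[n]\setminus R$, which has norm at most $\Delta$. Hence $nM\le(n-1)M+\Delta$, and $\|\Phi_i(w)\|\le M\le\Delta$.
\end{proof}

\section{Conclusions and open problems}\label{sec:end}

Rigidity, uniqueness and stability have a common source. The axioms force the linear system \eqref{eq:identity}, which is the same in every output coordinate, and in which the coefficient $n$ outweighs the $n-1$ other terms. Two questions lie outside the reach of this argument.

\begin{itemize}
\item[1.] \textbf{Restricted model classes.} As in \cite{B}, we impose the axioms on all games. The games produced by a fixed class of predictors need not be closed under differences or under $v\mapsto v_{-j}$. For which classes do the axioms, imposed on those games alone, still force rigidity?
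\item[2.] \textbf{Rules that are not assumed additive.} Young's characterization \cite{Y} replaces the additivity and dummy axioms by a condition on marginal contributions. Step 1 uses additivity, and we do not know an equally direct substitute in that setting.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BFRS} S.~B\'eal, S.~Ferri\`eres, E.~R\'emila and P.~Solal, Axiomatic characterizations under players nullification, \emph{Math. Social Sci.} 80 (2016), 47--57.

\bibitem{B} U.~Biccari, A.~Ib\'a\~nez de Opakua, J.~M.~Mato, \'O.~Millet, R.~Morales and E.~Zuazua, Fair feature attribution for multi-output prediction: a Shapley-based perspective, arXiv:2602.22882 (2026).

\bibitem{D} P.~Dubey, On the uniqueness of the Shapley value, \emph{Internat. J. Game Theory} 4 (1975), 131--139.

\bibitem{HM} S.~Hart and A.~Mas-Colell, Potential, value, and consistency, \emph{Econometrica} 57 (1989), 589--614.

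\bibitem{LL} S.~M.~Lundberg and S.-I.~Lee, A unified approach to interpreting model predictions, \emph{Advances in Neural Information Processing Systems} 30 (2017).

\bibitem{MO} M.~Maschler and G.~Owen, The consistent Shapley value for hyperplane games, \emph{Internat. J. Game Theory} 18 (1989), 389--407.

\bibitem{M} R.~B.~Myerson, Conference structures and fair allocation rules, \emph{Internat. J. Game Theory} 9 (1980), 169--182.

\bibitem{N} A.~Neyman, Uniqueness of the Shapley value, \emph{Games Econom. Behav.} 1 (1989), 116--118.

\bibitem{NPBF} P.-G.~No\'e, M.~Perell\'o-Nieto, J.-F.~Bonastre and P.~Flach, Explaining a probabilistic prediction on the simplex with Shapley compositions, \emph{Proceedings of ECAI 2024}; version with appendices, arXiv:2408.01382.

\bibitem{Sh} L.~S.~Shapley, A value for $n$-person games, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 307--317.

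\bibitem{Sp} Y.~Sprumont, Population monotonic allocation schemes for cooperative games with transferable utility, \emph{Games Econom. Behav.} 2 (1990), 378--394.

\bibitem{W} R.~J.~Weber, Probabilistic values for games, in \emph{The Shapley Value} (A.~E.~Roth, ed.), Cambridge University Press, 1988, 101--119.

\bibitem{Y} H.~P.~Young, Monotonic solutions of cooperative games, \emph{Internat. J. Game Theory} 14 (1985), 65--72.

\end{thebibliography}

\appendix
\section{Proof of existence and uniqueness}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
\textbf{Existence.} This part is standard. The two expressions in \eqref{eq:formula} agree because exactly $|S|!\,(n-|S|-1)!$ orderings have $P_i(\sigma)=S$. We check the axioms for the first one.
\begin{itemize}
\item Each bracket is linear in $v$ and vanishes when $i$ is a dummy. This gives (iii) and (iv), and also linearity over $\R$.
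\item For a fixed $\sigma$, the sum of the brackets over $i$ telescopes to $v([n])$. This gives (i).
\item Let $i,j$ be symmetric in $v$ and let $\tau$ be their transposition, so that $v(\tau S)=v(S)$ for every $S$. Exchanging $i$ and $j$ is a bijection $\sigma\mapsto\sigma'$ of the orderings, with $P_j(\sigma')=\tau P_i(\sigma)$. The bracket of $j$ for $\sigma'$ therefore equals the bracket of $i$ for $\sigma$. This gives (ii).
\end{itemize}

\noindent\textbf{Uniqueness.} Let $\Phi$ and $\Psi$ be Shapley operators, fix $v$ and $i$, and put $d(R)=\Phi_i(v_{-R})-\Psi_i(v_{-R})$. Both operators satisfy \eqref{eq:identity}, so $n\,d(R)=\sum_{j\ne i}d(R\cup\{j\})$ for every $R\subseteq[n]$. Hence $n\max_R\|d(R)\|_\infty\le(n-1)\max_R\|d(R)\|_\infty$, and $d=0$. Taking $R=\varnothing$ gives $\Phi_i(v)=\Psi_i(v)$.
\end{proof}

\end{document}
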